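# The Minimax Regret of Every Hypothesis Class under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic online multiclass classification when the learner is told only whether its prediction was correct. For every hypothesis class, label space and horizon $T$, we determine the minimax regret against adaptive adversaries up to a factor of $O(\log^3T)$. This factor depends on neither the size of the class nor the number of labels. The regret is the full-information regret plus a new dimension, the largest expected weight of a random branch in a tree of hypotheses. A restricted family of trees characterizes the pseudo-regret in the same way. Using both results, we show that regret can exceed pseudo-regret by the square root of the number of labels, up to logarithms, which is the largest possible gap. For oblivious adversaries and infinite label spaces, our characterization is tight up to a further factor of the Littlestone dimension times $\log T$.

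## 1. Introduction

Online multiclass classification is a game of $T$ rounds. In each round an adversary chooses an instance $x_t\in\mathcal X$ and a label $y_t\in\mathcal Y$, and a learner who sees $x_t$ predicts a label $\hat y_t$. The learner tries to be correct almost as often as the best hypothesis in a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. With *full information* it sees $y_t$ after predicting. With *bandit feedback* it learns only whether $\hat y_t=y_t$.

With full information, the Littlestone dimension $L$ determines the difficulty of every class. The minimax regret is of order
$$F_T:=\sqrt{T\min\{L,T\}},$$
whatever the label space (Ben-David et al., 2009; Daniely et al., 2011; Hanneke et al., 2023; Ashkezari and Ben-David, 2026). Under bandit feedback, Daniely and Helbertal (2013) proved the bound $\tilde O(\sqrt{L|\mathcal Y|T})$ and asked for a tighter characterization. Raman, Raman, Subedi, Mehalel and Tewari (2024) showed that a class is learnable exactly when its Bandit Littlestone dimension is finite. Equivalently, $L$ and the projection size $C:=\sup_x|\{h(x):h\in\mathcal H\}|$ are both finite. Their regret bound $\tilde O(\sqrt{LCT})$ leaves a gap of $\sqrt C$. They asked whether a modification of the Randomized Littlestone dimension of Filmus et al. (2023) could give sharper agnostic bounds.

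Later work showed that this gap reflects real differences between classes. Erez et al. (2024) proved that the worst finite class of a given size has pseudo-regret $\tilde\Theta(\min\{|\mathcal H|+\sqrt T,\sqrt{|\mathcal Y|T\log|\mathcal H|}\})$. So bandit feedback is almost free for some classes with many labels, and expensive for others. They left open how to replace $|\mathcal H|$ by a structural parameter that also applies to infinite classes. The general theory of Foster et al. (2022) does not settle this, since its upper and lower bounds are separated by the logarithm of the number of policies. Sharp class-by-class results are known in realizable settings, for deterministic online learners (Daniely et al., 2011) and for PAC learners (Hanneke et al., 2026).

In this paper, we determine the agnostic regret of every class against adaptive adversaries. We treat both the regret $R_T$ to the best hypothesis in hindsight and the pseudo-regret $\bar R_T$ to a hypothesis fixed in advance. Section 2.2 defines the *Randomized* and *Masked Bandit Littlestone dimensions*, $\mathrm{RBL}_T\le\mathrm{MBL}_T$. Neither definition involves a learner.

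**Theorem 1.** *There are absolute constants $c,c'>0$ such that, for every nonempty $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and every $T\ge2$,*
$$c\,(F_T+\mathrm{MBL}_T)\le R_T\le c'(F_T+\mathrm{MBL}_T)\log^3T,$$
$$c\,(F_T+\mathrm{RBL}_T)\le \bar R_T\le c'(F_T+\mathrm{RBL}_T)\log^3T.$$

We prove the upper bounds in Section 3 and the lower bounds in Section 4. The upper bounds come from a minimax argument and do not give an efficient learner.

In the classical bandit problems, minimax regret and pseudo-regret agree up to logarithmic factors. By estimating the two dimensions, we show in Section 5 that this fails for classification.

**Theorem 2.** *For every $d\ge3200$ there is a class that uses $d+1$ labels, has $L\le d+1$, and satisfies, for all $T\ge d^9$,*
$$\bar R_T=O\big(\sqrt{dT}\log^4T\big)\qquad\text{and}\qquad R_T=\Omega\big(d\sqrt T\big).$$

For this class, bandit feedback is essentially free when measured by pseudo-regret, and has its largest possible price when measured by regret. In particular, the pseudo-regret bound cannot be turned into a high-probability bound against adaptive adversaries.

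Raman et al. (2024) consider the regret $R_T^{\rm obl}$ against oblivious adversaries. Our upper bounds apply to it, but the lower bounds of Theorem 1 use adaptivity. The next theorem, proved in Appendix A, limits the difference however large $C$ is.

**Theorem 3.** *If $\mathcal Y$ is infinite and $1\le L<\infty$, then $R_T^{\rm obl}\le R_T\le O(L\log^4T)\cdot R^{\rm obl}_T$.*

Several ingredients come from earlier work. Passing from a Bayesian analysis of posterior sampling to minimax bounds follows Russo and Van Roy (2016), Bubeck et al. (2015) and Lattimore and Szepesvári (2019). Exponential supermartingales for importance-weighted rewards appear in Auer et al. (2002). Making exploration costly by rewarding a default label is the idea behind the lower bound of Erez et al. (2024). Chase et al. (2025) use an adaptive adversary to hide one group of experts among decoys. Our main steps are to extract a tree from a play of the game, and to let an adversary walk down a tree without revealing its position.

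## 2. Preliminaries

Write $\mathcal H(x)=\{h(x):h\in\mathcal H\}$ and $a_+=\max\{a,0\}$. For a function $f$ on labels, $f(A)=\sum_{y\in A}f(y)$. Logarithms are natural unless marked otherwise. When $C<\infty$ we put $\Lambda=\log(8C^2T^2)$.

### 2.1 Online Learning

The learner's *view* in round $t$ consists of $x_1,\dots,x_t$, its earlier predictions, and whether each was correct. A *learner* maps views to countably supported distributions on $\mathcal Y$. An *adversary* maps $\hat y_1,\dots,\hat y_{t-1}$ to $(x_t,y_t)\in\mathcal X\times\mathcal Y$. It is *oblivious* if it ignores the predictions. Let
$$\mathrm{Reg}(h)=\sum_{t=1}^T\big(\mathbb 1\{h(x_t)=y_t\}-\mathbb 1\{\hat y_t=y_t\}\big),$$
$$R_T=\inf_{\text{learner}}\ \sup_{\text{adversary}}\mathbb E\Big[\max_{h\in\mathcal H}\mathrm{Reg}(h)\Big],\qquad \bar R_T=\inf_{\text{learner}}\ \sup_{\text{adversary},\,h\in\mathcal H}\mathbb E[\mathrm{Reg}(h)].$$
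Restricting either definition to oblivious adversaries gives $R_T^{\rm obl}$, so $R_T^{\rm obl}\le\bar R_T\le R_T$. Randomizing the adversary changes none of these values.

The Littlestone dimension $L$ equals the optimal mistake bound of deterministic full-information learners on realizable streams (Daniely et al., 2011). We use three known facts.

**Theorem 4** (Ben-David et al., 2009; Daniely et al., 2011; Daniely and Helbertal, 2013; Raman et al., 2024).

1. *$R_T^{\rm obl}=\Omega(F_T)$.*
2. *If $C>T$, then $R_T^{\rm obl}\ge(T-1)/2$.*
3. *If $L,C<\infty$, there is a set of at most $(TC+1)^L\le e^{L\Lambda}$ experts, each mapping $(x_1,\dots,x_t)$ to a label, such that for every $h\in\mathcal H$ and $x_1,\dots,x_T$, some expert outputs $h(x_t)$ in every round.*

### 2.2 Two Dimensions Defined by Random Branches

**Definition 5 (Masked tree).** A *tree* of depth $n$ for $\mathcal H$ is a finite rooted tree, with all leaves at depth $n$, carrying the following data.

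- Each internal node has an instance $x$ and a threshold $\nu\in[0,1]$.
- Each edge has a positive probability and a label in $\mathcal Y\cup\{\star\}$. The probabilities leaving a node sum to one, and labels may repeat. We write $\mu$ for the resulting distribution of the outgoing label.
- Each leaf has a hypothesis in $\mathcal H$.

A *mask* partitions the internal nodes of each depth into *cells*. Nodes in one cell must have the same $(x,\nu,\mu)$, and their parents must lie in one cell. The tree is *unmasked* if every cell is a single node.

A random branch visits cells $v_1,\dots,v_n$, reads edge labels $z_1,\dots,z_n$, and ends at a hypothesis $h$. For a possible value $v$ of $v_i$, with data $(x_v,\nu_v,\mu_v)$, define
$$p_v(y)=\Pr[h(x_v)=y\mid v_i=v],\qquad g_v(y)=\Pr[h(x_v)=z_i=y\mid v_i=v].$$
Call $y\in\mathcal Y$ *rare* at $v$ if $\mu_v(y)\le\nu_v$, and *common* otherwise. For an integer $k\ge1$, the *weight* of $v$ is
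$$w_k(v)=\Big(\sum_{y\text{ rare}}\big[\min\{k\,g_v(y),\ \nu_v\}-400\,k\,\nu_v\,p_v(y)\big]-1\Big)_+.\tag{1}$$

**Definition 6 (RBL and MBL).** $\mathrm{MBL}_T$ is the supremum of $\mathbb E\sum_{i=1}^nw_k(v_i)$ over all $k,n$ with $kn\le T$ and all masked trees of depth $n$ for $\mathcal H$. $\mathrm{RBL}_T$ is the same supremum over unmasked trees.

To interpret (1), suppose an instance is repeated $k$ times. Each common label is correct with probability about $\nu$, and one secret rare label is often correct until the learner tries it. Trying a rare label $y$ costs about $\nu$, while ignoring it costs about $kg(y)$. The negative term accounts for what the hypothesis loses by not predicting a common label.

We will build trees from random sequences. Let $(v_1,z_1,\dots,v_n,z_n,h)$ be finitely supported. Suppose that $v_i$ determines $v_{i-1}$ and a triple $(x,\nu,\mu)$, and that
$$z_i\text{ has law }\mu\text{ given }(v_i,z_1,\dots,z_{i-1}).\tag{2}$$
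Given $v_1$, this sequence is the random branch of a masked tree whose nodes are its prefixes. So its expected total weight is at most $\mathrm{MBL}_T$ when $kn\le T$. If $v_i$ also determines $z_1,\dots,z_{i-1}$, the weight is at most $\mathrm{RBL}_T$.

**Example 1.** Suppose $|\mathcal H(x)|\ge800T$. Take one node with instance $x$ and $800T$ equally likely labels, each leading to a hypothesis that predicts it. With $k=T$ and $\nu=1/800$, each label contributes $1/1600$. Hence $\mathrm{RBL}_T\ge T/2-1$.

**Example 2.** Let $\mathcal H$ consist of the functions $[N]\to\{0,\dots,K\}$ with at most one nonzero value, where $3200\le K\le T$. Take $n=\min\{N,\lfloor\sqrt{T/K}\rfloor\}$, $k=nK$ and $\nu=1/800$. At step $i$ use instance $i$, and give each nonzero label probability $1/(800k)$ and the label $0$ the rest. The first nonzero label determines $h$, and $h=0$ if there is none. Until such a label appears, each node has weight $K/1600-1$. Thus $\mathrm{RBL}_T=\Omega(\min\{KN,\sqrt{KT}\})$, which is the rate found by Erez et al. (2024).

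## 3. Small Dimension is Sufficient for Small Regret

In this section we prove the upper bounds of Theorem 1. If $L=0$, the class has one member and there is no regret. If $L\ge T$ or $C\ge800T$, the bounds follow from $R_T\le T$ and Example 1. So assume $1\le L<T$ and $2\le C<800T$, and set
$$J=\lceil\log_2C\rceil,\qquad B=2\cdot10^5J,\qquad\gamma=\sqrt{BL\Lambda/T}.$$
Then $J$, $B$ and $\Lambda$ are $O(\log T)$, and $\gamma T=O(F_T\log T)$. We may therefore also assume $\gamma\le1$, which gives $\gamma T\ge\gamma^2T\ge B$. All learners in this section predict in $\mathcal H(x_t)$.

**Lemma 7.** *Suppose that for every finitely supported prior over adversaries, some learner has expected regret at most $U$. Then $R_T\le U$. The same holds for $\bar R_T$, with priors over pairs of an adversary and a hypothesis.*

**Proof.** The learners form a product of finite-dimensional simplices, which is compact. A fixed adversary reaches finitely many views, so the expected regret against it is continuous in the learner. For finitely many adversaries, the game is finite and has perfect recall. The minimax theorem and Kuhn's theorem then give one learner with expected regret at most $U$ against each of them. The finite intersection property completes the proof. The argument for pairs is identical. ∎

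Fix such a prior. For regret, let $h^\star$ be a best hypothesis in hindsight, chosen as a function of the stream. For pseudo-regret, let $h^\star$ be the hypothesis drawn from the prior. Let $\mathcal F_t$ be generated by the view in round $t$. For $y\in\mathcal H(x_t)$ define
$$p_t(y)=\Pr[h^\star(x_t)=y\mid\mathcal F_t],\quad \mu_t(y)=\Pr[y_t=y\mid\mathcal F_t],\quad G_t(y)=\Pr[h^\star(x_t)=y_t=y\mid\mathcal F_t].$$
Put $\mu_t^*=\max_y\mu_t(y)$, $\Delta_t=\mu^*_t-\mu_t$ and $a_t=\max\{\mu_t^*,\ \sum_yG_t(y),\ \gamma\}$. Let $\mathrm{unif}_t$ be uniform on $\mathcal H(x_t)$, and let $\mathrm{greedy}_t$ be the distribution proportional to $(\gamma-\Delta_t)_+$.

The hypothesis $h^\star$ may depend on the learner's future predictions. A rule based on these posteriors therefore refers to itself, and we need a fixed point.

**Lemma 8.** *There is a learner whose distribution in every round is*
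$$\pi_t=\frac{p_t}4+\frac{G_t}{4a_t}+\frac{\gamma\mu_t}{4a_t}+\frac\gamma4\,\mathrm{unif}_t+r_t\,\mathrm{greedy}_t,\tag{3}$$
*where $r_t\ge0$ is the remaining mass and the posteriors are those induced by this same learner.*

**Proof.** Finitely many views are reachable. Consider the learners that give each label of $\mathcal H(x_t)$ probability at least $\gamma/(4C)$ at every such view. They form a compact convex set. Each reachable view has positive probability under each of them, so the posteriors are continuous in the learner. Each of the first four terms of (3) has mass at most $1/4$. Thus (3) is a continuous map of this set to itself, and Brouwer's theorem applies. ∎

We use this learner from now on. The next lemma compares the true labels with the learner's forecasts $\mu_t$, along a test selected in hindsight.

**Lemma 9.** *For each $s$ in a finite set, let $A_t^s\subseteq\{y:\pi_t(y)\ge\theta\}$ be $\mathcal F_t$-measurable. Suppose $\sum_se^{-\ell(s)}\le1$ and $0<\eta\le\theta/2$. For an arbitrary random index $s$,*
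$$\mathbb E\sum_t\big(\mathbb 1\{y_t\in A^s_t\}-\mu_t(A^s_t)\big)\le\frac{\mathbb E\,\ell(s)}\eta+2\eta\,\mathbb E\sum_t\sum_{y\in A^s_t}\frac{\mathbb 1\{y_t=y\}+\mu_t(y)}{\pi_t(y)}.$$

**Proof.** First fix $s$ and omit it. Let $U_t=\mathbb 1\{\hat y_t=y_t\in A_t\}/\pi_t(\hat y_t)$. The learner observes $U_t$, and $0\le2\eta U_t\le1$. Using $e^u\le1+u+u^2$ for $|u|\le1$ and conditioning successively on the $\mathcal F_t$,
$$\mathbb E\exp\sum_t\Big(2\eta\big(U_t-\mu_t(A_t)\big)-4\eta^2\sum_{y\in A_t}\frac{\mu_t(y)}{\pi_t(y)}\Big)\le1.$$
Now condition instead on the adversary and the earlier predictions, which determine $y_t$. This gives
$$\mathbb E\exp\sum_t\Big(2\eta\big(\mathbb 1\{y_t\in A_t\}-U_t\big)-4\eta^2\sum_{y\in A_t}\frac{\mathbb 1\{y_t=y\}}{\pi_t(y)}\Big)\le1.$$
Let $M_s$ be the average of the two exponents, in which $U_t$ cancels. Cauchy–Schwarz gives $\mathbb Ee^{M_s}\le1$. Summing over $s$ gives $\mathbb Ee^{M_s-\ell(s)}\le1$ for a random index as well. By Jensen's inequality $\mathbb EM_s\le\mathbb E\,\ell(s)$, which is the claim. ∎

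We next show that any regret beyond $O(\gamma T)$ comes from labels that the learner seldom tries. Put
$$\nu_t=a_t/B,\qquad\beta_t=p_t(\{y:\mu_t(y)\le\nu_t\}).$$

**Lemma 10.** *Suppose $\mathbb E\,\mathrm{Reg}(h^\star)>85\gamma T$. There is $\theta\in[\frac1{8CT},\frac\gamma{8B}]$ such that $I_t=\{y:\theta<\pi_t(y)\le2\theta\}$ and $\Gamma=\mathbb E\sum_tG_t(I_t)$ satisfy:*

1. *$\mathbb E\,\mathrm{Reg}(h^\star)\le3J\Gamma$ and $\Gamma\ge72$;*
2. *$\mathbb E\sum_t\nu_t\beta_t\le\Gamma/6400$;*
3. *every $y\in I_t$ has $\mu_t(y)\le\nu_t$ and $G_t(y)\le8B\theta\nu_t$.*

**Proof.** Let $\xi_t(y)=(G_t(y)-p_t(y)\mu_t(y))_+$, let $\bar\xi_t=\sum_y\xi_t(y)$, and let $\Xi=\mathbb E\sum_t\bar\xi_t$. The conditional regret in round $t$ is
$$\sum_yG_t(y)-\langle\pi_t,\mu_t\rangle\le\bar\xi_t-\langle p_t,\Delta_t\rangle+\langle\pi_t,\Delta_t\rangle.$$
Since $\mu_t,\Delta_t\le a_t$, we have $\langle G_t,\Delta_t\rangle/a_t\le\langle p_t,\Delta_t\rangle+\bar\xi_t$. The last three terms of (3) contribute at most $2\gamma$ to $\langle\pi_t,\Delta_t\rangle$. Therefore
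$$\mathbb E\,\mathrm{Reg}(h^\star)\le\tfrac54\Xi+2\gamma T-\tfrac12\,\mathbb E\sum_t\langle p_t,\Delta_t\rangle.\tag{4}$$
The assumption now gives $\Xi\ge66\gamma T$ and $\mathbb E\,\mathrm{Reg}(h^\star)\le\frac32\Xi$.

We claim that
$$a_t\beta_t\le4\langle p_t,\Delta_t\rangle+2\bar\xi_t+\gamma.$$
If $a_t\le2\mu_t^*$, every label counted in $\beta_t$ has $\Delta_t(y)\ge a_t/4$. Otherwise, either $a_t=\gamma$, or $a_t=\sum_yG_t(y)\le\bar\xi_t+a_t/2$. This proves the claim. The left side of (4) is positive, so
$$\mathbb E\sum_ta_t\beta_t\le12\,\Xi+17\gamma T\le13\,\Xi.\tag{5}$$

Let $\theta_0=\gamma/(4B)$, and let $\Xi_0$ be the part of $\Xi$ due to labels with $\pi_t(y)>\theta_0$. Apply Lemma 9 with $s$ an expert from Theorem 4 that follows $h^\star$, and with $\ell=L\Lambda$ and $\eta=\theta_0/4$. The set $A_t^s$ holds the expert's label $y$ if $\pi_t(y)>\theta_0$ and $\xi_t(y)>0$, and is empty otherwise. The left side of the lemma equals $\Xi_0$. On these labels $G_t+p_t\mu_t=\xi_t+2p_t\mu_t$, and $p_t\le4\pi_t$. Hence
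$$\Xi_0\le\frac{4L\Lambda}{\theta_0}+\frac{\theta_0}2\Big(\frac{\Xi_0}{\theta_0}+8T\Big),$$
which gives $\Xi_0\le33\gamma T\le\Xi/2$.

The other labels have $\gamma/(4C)\le\pi_t(y)\le\theta_0$. They are covered by the $J$ bands with $\theta=2^{-j}\theta_0$, $1\le j\le J$. Since $\xi_t\le G_t$, one band has $\Gamma\ge\Xi/(2J)\ge33B/J$. This band is not always empty, so $\theta\ge\gamma/(8C)\ge1/(8CT)$. Item 1 follows, and (5) gives item 2. Item 3 follows by comparing $\pi_t(y)\le2\theta\le\theta_0$ with the second and third terms of (3). ∎

It remains to turn this band into a tree. Set
$$k=\min\Big\{T,\Big\lfloor\frac1{8B\theta}\Big\rfloor\Big\},\qquad b=\min\Big\{T,\Big\lceil\frac{72\Lambda}\theta\Big\rceil\Big\}.$$
Since $1/(8B\theta)\ge1/\gamma\ge1$, we have
$$k\ge1,\qquad T/k\le2\gamma T,\qquad b/k=O(B\Lambda),\qquad kG_t(y)\le\nu_t\ \text{ for }y\in I_t.\tag{6}$$
From here on, we make $\mu_t$ a probability distribution by giving its remaining mass to $\star$.

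**Lemma 11.** *Under the assumption of Lemma 10, $\mathrm{MBL}_T\ge\frac kb\big(\Gamma/16-4\gamma T\big)$. If $b=T$, the same bound holds for $\mathrm{RBL}_T$.*

**Proof.** Let $W_t=y_t$ if $y_t=h^\star(x_t)\in I_t$, and let $W_t=\star$ otherwise. Thus $\Gamma=\mathbb E\,|\{t:W_t\ne\star\}|$. Divide time into $n=\lceil T/b\rceil$ intervals of length $b$. Pad the last one with dummy rounds that have $W_t=\star$, $\mu_t(\star)=1$ and $\nu_t=0$. We have $kn\le T$, because $n\le2T/b$ and either $n=1$ or $b\ge2k$.

Choose $\tau_i$ uniformly in interval $i$, independently of everything else. For $t$ in interval $i$, define
$$q_t(y)=\Pr[W_t=y\mid\mathcal F_t,\ \tau_1,W_{\tau_1},\dots,\tau_{i-1},W_{\tau_{i-1}}],\qquad D_t=\{y\in I_t:q_t(y)>4\mu_t(y)\}.$$
The set $D_t$ holds the labels that the earlier samples make much more predictable than they are to the learner.

*Few of the $W_t$ lie in $D_t$.* Let $Q=\mathbb E\,|\{t:W_t\in D_t\}|=\mathbb E\sum_tq_t(D_t)$. We show that $Q\le\Gamma/2$. If $b=T$, then $q_t\le G_t\le\mu_t$ on $I_t$, so $Q=0$. Suppose $b<T$.

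Number the labels in each $\mathcal H(x)$, and encode $(W_{\tau_1},\dots,W_{\tau_n})$ as $s\in([C]\cup\{\star\})^n$. Once $\tau$ and $s$ are fixed, $D_t$ is a function of the view. We take it to be empty if the conditioning event is impossible. Let $|s|$ count the entries other than $\star$, and put $\ell(s)=\Lambda|s|+\theta$. Then
$$\sum_se^{-\ell(s)}=e^{-\theta}(1+Ce^{-\Lambda})^n\le1,\qquad\mathbb E\,\ell(s)=\Lambda\Gamma/b+\theta.$$
Let $X=\mathbb E\,|\{t:y_t\in D_t\}|$ and $\bar X=\mathbb E\sum_t\mu_t(D_t)$, so that $4\bar X\le Q\le X$. Apply Lemma 9 given $\tau$, with $\eta=\theta/6$, and average over $\tau$:
$$X-\bar X\le6\,\mathbb E\,\ell(s)/\theta+(X+\bar X)/3.$$
It follows that $Q\le X\le18\,\mathbb E\,\ell(s)/\theta\le\Gamma/4+18\le\Gamma/2$.

*The tree.* Let $v_i$ consist of $\tau_1,\dots,\tau_i$ and the view in round $t=\tau_i$. Give it the data $(x_t,\nu_t,\mu_t)$, and let $h=h^\star$. Then $p_{v_i}=p_t$.

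We define $z_i$ using fresh randomness. If $W_t\in I_t\setminus D_t$, set $z_i=W_t$ with probability $1/4$. Given $v_i$ and the earlier $W_{\tau_j}$, this produces each $y\in I_t\setminus D_t$ with probability $q_t(y)/4\le\mu_t(y)$. In all other cases draw $z_i$ from the normalized remainder of $\mu_t$. Then $z_i$ has law $\mu_t$ given $v_i$, the earlier $W_{\tau_j}$ and the earlier fresh randomness. These determine $z_1,\dots,z_{i-1}$, so (2) holds.

Every $y\in I_t$ is rare at $v_i$, and by (6),
$$\min\{kg_{v_i}(y),\nu_t\}\ge\tfrac k4\Pr[W_t=y\notin D_t\mid v_i].$$
Averaging over $\tau_i$ and using Lemma 10 and (6),
$$\mathbb E\sum_iw_k(v_i)\ge\frac kb\Big(\frac{\Gamma-Q}4-400\,\mathbb E\sum_t\nu_t\beta_t\Big)-n\ge\frac kb\Big(\frac\Gamma{16}-4\gamma T\Big).$$
If $b=T$, then $n=1$ and the tree is unmasked. ∎

For pseudo-regret, the learner's own correct predictions supply the edge labels, so no mask is needed.

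**Lemma 12.** *Under the assumption of Lemma 10, suppose that $h^\star$ is drawn with the adversary and that $b<T$. Then $\mathrm{RBL}_T\ge k\theta\,(\Gamma/2-2\gamma T)-1$, and $k\theta\ge1/(16B)$.*

**Proof.** Since $b<T$, we have $\theta T>72\Lambda$ and $k=\lfloor1/(8B\theta)\rfloor\ge1/(16B\theta)$. Let $m_t=\mu_t(I_t)$. Using fresh randomness, select and label rounds as follows.

- If $\hat y_t=y_t=y\in I_t$, select round $t$ with probability $\theta/\pi_t(y)$ and label it $y$.
- If the round was not selected in this way, select it with probability $\theta(1-m_t)/(1-\theta m_t)\le\theta$. Draw its label from $\mu_t$ conditioned to lie outside $I_t$.

These choices use only the learner's observations, so conditioning on the earlier ones does not change $p_t$, $\mu_t$ or $G_t$. Given the view and the earlier choices, round $t$ is selected with label $y$ with probability $\theta\mu_t(y)$, for every $y$ including $\star$.

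Let $v_i$ consist of the view in the $i$th selected round $t$, together with all earlier selections and labels. Give it the data $(x_t,\nu_t,\mu_t)$, let $z_i$ be the label of the round, and let $h=h^\star$. Then (2) holds, and $v_i$ determines $z_1,\dots,z_{i-1}$.

As $h^\star$ is fixed in advance, $\hat y_t$ is independent of $(h^\star,y_t)$ given the view. So the first rule fires with label $y=h^\star(x_t)$ with probability $\theta G_t(y)$, for $y\in I_t$. Also, each rule fires together with the event $h^\star(x_t)=y$ with probability at most $\theta p_t(y)$. Hence $g_{v_i}\ge G_t$ on $I_t$ and $p_{v_i}\le2p_t$. The expected total weight of the selected rounds is therefore at least
$$\theta\,\mathbb E\sum_t\big(kG_t(I_t)-800k\nu_t\beta_t-1\big)\ge k\theta\,(\Gamma/2-2\gamma T).$$

Keep the first $n=\lceil2\theta T\rceil$ selected rounds, padding with dummy nodes if there are fewer. Then $kn\le T$. The number of selected rounds is binomial with mean $\theta T$, so it exceeds $n$ with probability at most $e^{-\theta T/3}\le T^{-2}$. The total weight is always at most $kT\le T^2$, so truncation loses at most $1$ in expectation. ∎

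**Proof (of the upper bounds in Theorem 1).** If $\mathbb E\,\mathrm{Reg}(h^\star)\le85\gamma T$, the required bound holds for this prior. Otherwise, Lemmas 10 and 11 give
$$\mathbb E\,\mathrm{Reg}(h^\star)\le3J\Gamma=O\big(JB\Lambda\cdot\mathrm{MBL}_T+J\gamma T\big)=O\big(\mathrm{MBL}_T\log^3T+F_T\log^2T\big).$$
For pseudo-regret the same bound holds with $\mathrm{RBL}_T$, by Lemma 11 if $b=T$ and by Lemma 12 if $b<T$. Lemma 7 completes the proof. ∎

## 4. Small Dimension is Necessary for Small Regret

Together with Theorem 4, the following lemma proves the lower bounds of Theorem 1.

**Lemma 13.** *$R_T\ge\mathrm{MBL}_T/768$ and $\bar R_T\ge\mathrm{RBL}_T/768$.*

**Proof.** Fix a learner, a tree of depth $n$, and $k$ with $kn\le T$. Our randomized adversary generates a random branch and presents the instance of $v_i$ for a block of $k$ rounds. We show that the expected regret to the leaf hypothesis $h$ in block $i$ is at least $\mathbb E\,w_k(v_i)/768$.

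Let $\mathcal Y_0\subseteq\mathcal Y$ be the finite set of labels that occur on edges or are assigned by leaf hypotheses to instances of the tree. In a *filler round*, the true label is uniform on $\mathcal Y_0$. Blocks of weight zero consist of filler rounds. So do the last $T-kn$ rounds, which use the instance at the root.

*One block.* Suppose $v_i$ has positive weight, and drop it from the notation. Let $S$ be the set of common labels and let $A=\mathcal Y_0\setminus S$. Put
$$\tilde g=\min\{g,\nu/k\},\qquad\lambda=\tilde g(A),\qquad\beta=p(A).$$
Then $|S|\nu\le1$, and the weight is $k\lambda-400k\nu\beta-1$. In particular $k\lambda>1$, so $\tilde g/\lambda\le\nu$. The block has a secret label $u\in A$ with law
$$\rho(y)=\frac{\mu(y)}2+\Big(1-\frac{\mu(A)}2\Big)\frac{\tilde g(y)}\lambda\le\frac{3\nu}2.$$
Let $P$ be the set of labels of $A$ predicted so far in the block. The block is *live* while $u\notin P$ and $\tilde g(P)\le\lambda/2$. The second condition implies $\rho(A\setminus P)\ge1/4$.

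In each round the adversary draws a fresh coin and a fresh filler label. The coin shows each $y\in S$ with probability $\nu/2$, and that label is then the true label. It shows "secret" with probability $1/24$, and the true label is then $u$ if the block is live. Every other round is a filler round.

The *transcript* of the block records the coins, the filler labels, the predictions and, in each live round, whether the prediction equals $u$. It determines the learner's feedback.

Define a *dry run* with the same coins, filler labels and learner's randomness, in which every secret round is answered "wrong". Stop it when $\tilde g(P)>\lambda/2$ or when the block ends, and call its final set $P^\circ$. While the dry run lasts, the real block agrees with it up to and including the first prediction of $u$.

We will link $u$ to the branch so that the following hold, given $v_i$ and the earlier transcripts.

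- **(a)** The secret has law $\rho$ and is independent of the coins, the filler labels and the learner's randomness in this block.
- **(b)** Each round's coin and filler label are independent of the pair formed by $h$ and the preceding part of the transcript.
- **(c)** Given also the dry run and all the coins, if $\tilde g(P^\circ)\le\lambda/2$, then $\Pr[u=h(x)=y]\ge g(y)/4$ for every $y\in A\setminus P^\circ$.

By (a), given the transcript so far of a live block, $u$ has law $\rho$ conditioned on $A\setminus P$. Each label thus has probability at most $6\nu$ of being the secret.

*The link for unmasked trees.* Draw the whole branch, including $h$, before the game. If $z_i\in A$, let $u=z_i$ with probability $1/2$. In all other cases draw $u$ from the distribution $\tilde g/\lambda$ on $A$. The earlier transcripts depend on the branch only through the node $v_i$, so (a), (b) and (c) hold. Since $h$ is fixed in advance, the resulting bound applies to $\bar R_T$.

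*The link for masked trees.* Draw $u\sim\rho$ afresh, which gives (a), and choose $z_i$ only after the block. If the block ends live, set $z_i=u$ with probability $\mu(u)/(4\rho(u))\le1/2$. Given the transcript, this produces each $y\in A\setminus P$ with probability
$$\frac{\mu(y)}{4\rho(A\setminus P)}\le\mu(y).$$
In all other cases draw $z_i$ from the normalized remainder of $\mu$, so that $z_i$ has law $\mu$ given the transcript. In blocks of weight zero, simply draw $z_i\sim\mu$. Then follow an edge labeled $z_i$, chosen in proportion to its probability.

The joint probability of a branch and a sequence of transcripts now factors. It is the tree probability of the branch times one kernel for each block, and the $i$th kernel depends on the branch only through $v_i$. So the branch has the correct law, and given $v_i$ it is independent of the first $i$ transcripts. This proves (b).

For (c), the event $u=z_i=y$ has conditional probability at least $\mu(y)/4$. Given $v_i$, the earlier transcripts and all the variables of block $i$ are independent of the current node within its cell. The rest of the branch depends on them only through $z_i$. So on this event, $h(x)=y$ has conditional probability $g(y)/\mu(y)$. This proves (c).

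*The regret in the block.* By (b), filler rounds contribute nonnegative expected regret, and $h$ is correct on $k\nu(1-\beta)/2$ common-label rounds in expectation. Apart from filler rounds, the learner is correct with probability $\nu/2$ when it predicts in $S$, and with probability at most $6\nu/24=\nu/4$ otherwise. Let $N$ be the number of coins showing "secret". The expected regret given $v_i$ is at least
$$\mathbb E\Big[\frac\nu4|P|+N\,\mathbb 1\{\text{the block ends live and }u=h(x)\}\Big]-\frac{k\nu\beta}2.\tag{7}$$

Condition on the earlier transcripts, the dry run and all the coins. There are two cases.

- If $\tilde g(P^\circ)>\lambda/2$, then $|P^\circ|>k\lambda/(2\nu)$. With probability at least $1/4$, the secret avoids all labels added to $P^\circ$ before the last one, and then the learner really predicts all of $P^\circ$. So the first term in (7) has conditional mean at least $k\lambda/32\ge N\lambda/32$.
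- Otherwise, by (c), the second term has conditional mean at least $Ng(A\setminus P^\circ)/4\ge N\lambda/8$.

Since $\mathbb EN=k/24$, expression (7) is at least $(k\lambda-384k\nu\beta)/768\ge w_k(v_i)/768$. ∎

## 5. Small Pseudo-Regret is Not Sufficient for Small Regret

We first give a tool for bounding the dimensions from above. In this section, the subscript $i$ abbreviates $v_i$.

**Lemma 14.** *Let $\mathcal K_1\subseteq\dots\subseteq\mathcal K_{n+1}$ be a filtration, with $z_i$ measurable in $\mathcal K_{i+1}$. A guessing strategy uses $\mathcal K_i$ either to skip step $i$ or to name a label $y$. In the latter case it scores $\mathbb 1\{z_i=y\}-2\Pr[z_i=y\mid\mathcal K_i]$. Let $X$ be the total score of one of $N$ strategies, selected in hindsight. Then $\mathbb Ee^X\le N$, and for every event $\mathcal B$,*
$$\mathbb E[X\mathbb 1_{\mathcal B}]\le\Pr[\mathcal B]\,\log\big(N/\Pr[\mathcal B]\big).$$

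**Proof.** Since $1+(e-1)q\le e^{2q}$, the exponential of each strategy's running score is a supermartingale. Summing over strategies gives the first claim. Jensen's inequality given $\mathcal B$ gives the second. ∎

For sets $U_i\subseteq\mathcal Y$ determined by $v_i$, let
$$X(U)=\sum_i\mathbb 1\{h(x_i)\in U_i\}\big(\mathbb 1\{z_i=h(x_i)\}-2\mu_i(h(x_i))\big).$$
Lemma 14 applies to $X(U)$ with $N\le e^{L\Lambda}$, by Theorem 4, and also with $N=|\mathcal H|$.

Call a rare label *useful* if its term in (1) is positive. Such a term is at most $\nu_i\le1$, and a useful label has $p_i(y)<1/(400k)$. If the $U_i$ consist of useful labels, the expected total of their terms is at most $k\,\mathbb EX(U)$.

We also use a stopping fact. For any event $E$, the probability that $E$ occurs and $\Pr[E\mid v_i]\le\delta$ for some $i$ is at most $\delta$. To see this, stop at the first such $i$.

**Corollary 15.** *$\mathrm{MBL}_T\le\sqrt{CLT\Lambda}$ if $L,C<\infty$, and $\mathrm{MBL}_T\le|\mathcal H|\log T$ if $\mathcal H$ is finite.*

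**Proof.** Let $U_i$ be all the useful labels. The expected weight is at most $\min\{Cn,kL\Lambda\}\le\sqrt{CLT\Lambda}$.

For the second bound, let $\mathcal B$ be the event that $h(x_i)\in U_i$ for some $i$. On $\mathcal B$, the leaf hypothesis has at some step had posterior probability below $1/(400k)$. So $\Pr[\mathcal B]\le|\mathcal H|/(400k)$. Since $X(U)$ vanishes off $\mathcal B$, Lemma 14 gives $k\,\mathbb EX(U)\le|\mathcal H|\log(400k)/400$. ∎

Up to logarithms, Theorem 1 therefore contains the upper bounds of Raman et al. (2024) and Erez et al. (2024), and extends both to $R_T$. It also shows that the gap in Theorem 2 is the largest possible.

**Proof (of Theorem 2).** Let $\mathcal X=\bigcup_{j=1}^d\mathbb N^j$. Write $x\preceq\sigma$ if $x$ is a prefix of $\sigma$, and write $x^-$ for $x$ without its last entry. For a *color* $a\in[d]$ and a *path* $\sigma\in\mathbb N^d$, define
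$$h_{a,\sigma}(x)=\begin{cases}0&\text{if }x^-\preceq\sigma\text{ and }x\not\preceq\sigma,\\ a&\text{otherwise.}\end{cases}$$
Let $\mathcal H$ be the class of these functions.

A full-information learner can keep a known prefix $s$ of $\sigma$. It predicts $0$ if $x^-\preceq s$ and $x\not\preceq s$, and otherwise predicts the last color it saw. Every mistake lengthens $s$ or reveals the color for the first time. So $L\le d+1$.

*A masked tree of large weight.* Let $k=n=\lfloor\sqrt T\rfloor$ and $\nu=1/800$. Draw the color $a$ uniformly. Draw the $z_i$ independently, giving probability $1/2$ to the label $0$, probability $d/(800k)$ to each color, and the rest to $\star$.

Start from the empty prefix $s$. At step $i$, if $|s|<d$, use the instance $x_i=(s,i)$, and replace $s$ by $x_i$ if $z_i=a$. If $|s|=d$, use any instance. At the end, complete $s$ to a path $\sigma$ with entries $n+1$. Let $v_i$ record the successive prefixes up to the start of step $i$. This record is independent of $a$, and (2) holds.

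While $|s|<d$, the label $0$ is common, and each color $y$ is rare with $g_i(y)=p_i(y)=1/(800k)$. So the weight is $d/1600-1$. The prefix grows at most $d/800$ times in expectation, so it stays shorter than $d$ with probability at least $1/2$. Hence $\mathrm{MBL}_T=\Omega(d\sqrt T)$.

*Unmasked trees have small weight.* Fix an unmasked tree and $k$ with $kn\le T$, and write $h=h_{a,\sigma}$. Call a prefix $s$ *likely at step $i$* if $\Pr[s\preceq\sigma\mid v_j]\ge d^{-2}$ for some $j\le i$. By Doob's maximal inequality, the expected number of prefixes that ever become likely is at most $(d+1)d^2$. Let $\zeta_i$ be the shortest prefix of $\sigma$ that is not likely at step $i$, or $\sigma$ if there is none.

Let $\mathcal B$ be the event that, at some step $i$, one of the following holds.

1. The true color has posterior probability at most $2d^{-2}$.
2. For some color $y$ and some likely $s$, one of the events $\{a=y,\ s\preceq\sigma\}$ and $\{a=y,\ s\not\preceq\sigma\}$ is true and has posterior probability at most $1/k$.

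Apply the stopping fact to each of these events, in the second case from the time $s$ becomes likely. This gives
$$\Pr[\mathcal B]\le2/d+4d^4/k.$$
If $k<d^2$, we instead let $\mathcal B$ be the sure event, and this bound still holds.

We claim that, off $\mathcal B$, if $h(x_i)$ is a useful color $y$, then $\zeta_i=x_i$. The events $\{a=y,\ x_i^-\not\preceq\sigma\}$ and $\{a=y,\ x_i\preceq\sigma\}$ both imply $h(x_i)=y$. So each has posterior probability at most $1/k\le d^{-2}$. The color $y$ has posterior probability above $2d^{-2}$, so $x_i^-$ is likely. Since condition 2 fails, $x_i^-\preceq\sigma$. Since $h(x_i)\ne0$, this forces $x_i\preceq\sigma$. Using condition 2 again, $x_i$ is not likely. The claim follows.

Let $\mu_i'(y)=\Pr[z_i=y\mid v_i,\ \zeta_i=x_i]$, or $0$ if the condition is impossible. We divide the useful labels into three groups.

- The label $0$ contributes at most $\min\{n,kL\Lambda\}\le\sqrt{LT\Lambda}$ to the expected total weight.
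- The colors with $\mu_i'(y)>\nu_i$ contribute at most $\sum_y\mu_i'(y)\le1$ at each node. This is cancelled by the $-1$ in (1).
- Let $U_i$ be the set of remaining useful colors. They contribute at most $dn$ in total.

We need a second bound for the last group. Define
$$X'=\sum_i\mathbb 1\{\zeta_i=x_i,\ a\in U_i\}\big(\mathbb 1\{z_i=a\}-2\mu_i'(a)\big).$$
The tree is unmasked and the set of likely prefixes only grows. So the pairs $(v_i,\zeta_i)$ generate a filtration that records the earlier edge labels. Lemma 14, with one strategy for each color, gives $\mathbb EX'\le\log d$.

By the claim, every step with $z_i=h(x_i)\in U_i$ is counted in $X'$ or in $X(U)\mathbb 1_{\mathcal B}$. The amounts subtracted at step $i$ in these two scores total at most $4\nu_i\mathbb 1\{h(x_i)\in U_i\}$. So the last group contributes at most
$$k\big(\mathbb EX'+\mathbb E[X(U)\mathbb 1_{\mathcal B}]\big)\le k\big(\log d+\Pr[\mathcal B]L\Lambda+1\big)=O(k\Lambda+d^5\Lambda).$$
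Combining this with the bound $dn$ and with $kn\le T$, we get $\mathrm{RBL}_T=O(\sqrt{dT\Lambda}+d^5\Lambda)$. For $T\ge d^9$ this is $O(\sqrt{dT}\log T)$. Theorem 1 now gives both claims. ∎

## 6. Discussion and Open Questions

We have determined the regret and the pseudo-regret of every class against adaptive adversaries, up to a factor of $O(\log^3T)$, and have shown that the two can be polynomially far apart.

The oblivious regret is determined only up to the factor in Theorem 3. Theorem 2 holds for any label space containing $\{0,\dots,d\}$, so that factor cannot be improved beyond roughly $\sqrt L$. What is its correct order? Our learner is also not explicit. Is there an analogue of the Standard Optimal Algorithm that attains the bounds of Theorem 1? Finally, we have not optimized the logarithmic factors, and we do not know whether some variant of (1) gives the regret up to a constant.

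## Appendix A. Proof of Theorem 3

If $C>T$, the claim follows from Theorem 4 and $R_T\le T$. Otherwise $\Lambda=O(\log T)$. Let $m=\lceil2L\Lambda\rceil\ge2$. By Theorems 1 and 4, it suffices to show that
$$R_T^{\rm obl}\ge(\mathrm{MBL}_T-1)/(8m).$$

Fix a learner, a masked tree, and $k$ with $kn\le T$. Set $\nu=0$ at cells of weight zero, which changes no weight. Draw a branch. Call step $i$ a *hit* if $z_i=h(x_i)$, this label is rare, and an independent coin of bias $\min\{1,\nu_i/(kg_i(z_i))\}$ succeeds. Let $N$ be the number of hits, and let $V=\sum_i\nu_i\mathbb 1\{h(x_i)\text{ is rare}\}$. Then
$$\mathbb E\sum_iw_k(v_i)\le k\,\mathbb E[N-400V].\tag{8}$$
With $U_i$ the set of all rare labels, we have $N-2V\le X(U)$. So Lemma 14 gives $\mathbb E(N-2V-m)_+\le e^{L\Lambda-m}\le1/T$, and therefore
$$\mathbb E\min\{N,m\}\ge\mathbb E[N-2V]-1/T.\tag{9}$$

Draw $j$ uniformly from $[2m]$. If $j\le\min\{N,m\}$, call the step of the $j$th hit *special*. Block $i$ presents $x_i$ for $k$ rounds, with independent labels. Each common label is true with probability $\nu_i/(2m)$. In the special block, $h(x_i)$ is true with probability $1/2$. In every other case, and in the last $T-kn$ rounds, no label is true. Since $\mathcal Y$ is infinite, such rounds can be simulated with arbitrarily small error by drawing the label uniformly from a large finite set. The stream does not depend on the learner.

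Consider the coupled run that has no special block. Let $P_i$ be the set of rare labels it predicts in block $i$, and let $\Sigma=\mathbb E\sum_i\nu_i|P_i|$. Given $v_i$, the set $P_i$ is independent of the branch and of the coins defining hits. Each label is hit at step $i$ with conditional probability at most $\nu_i/k$. So the expected number of hits with $h(x_i)\in P_i$ is at most $\Sigma/k$.

In an ordinary block, the conditional regret to $h$ in a round is
$$\frac{\nu_i}{2m}\big(\mathbb 1\{\hat y_t\text{ is rare}\}-\mathbb 1\{h(x_i)\text{ is rare}\}\big).$$
In the special block it is nonnegative, and it is at least $1/4$ when $\hat y_t\ne h(x_i)$. The real run equals the coupled run when $j>m$, an independent event of probability $1/2$. The two runs also agree through a special block $i$ whenever $h(x_i)\notin P_i$. The expected regret is therefore at least
$$\frac\Sigma{4m}-\frac{k\,\mathbb EV}{2m}+\frac k{8m}\Big(\mathbb E\min\{N,m\}-\frac\Sigma k\Big)\ge\frac{k\,\mathbb E[N-6V]-1}{8m},$$
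where we used (9). Applying (8) and taking the supremum over $k$ and over trees completes the proof. ∎
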